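# Guaranteed Integrated Likelihoods from Inexact Samplers by Adaptive Gaussian Truncation

Claude

*Autonomous unpublished manuscript*

**Summary**

TPA and its relatives approximate an integrated likelihood with guaranteed accuracy, provided that their draws from truncated posteriors are nearly exact. The error allowed in each draw shrinks with the dimension $d$ and with the accuracy demanded. This paper shows that it need not shrink at all if the algorithm may choose the center and the norm of the truncation.

Suppose that the unnormalized posterior density can be evaluated, and that the radius holding almost all of its mass is at most polynomially larger than the scale on which it is nearly constant. Suppose also that a sampler gives independent approximate draws from the posterior reweighted by any Gaussian factor and restricted to any ball. If its total variation error is always at most $10^{-3}$, then the integrated likelihood can be found to within a factor $1+\epsilon$ at cost $d^{O(\ln d)}\epsilon^{-2}$. The cost is polynomial if the error is at most $d^{-\gamma}$ for a fixed $\gamma>0$, or if a fixed positive fraction of the draws is exact and the rest are arbitrary. With balls about a fixed center, a constant error forces exponential cost in the worst case.

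*Keywords and Phrases:* Approximate sampling; Parameter truncation; Stochastic localization.

## 1. INTRODUCTION

Let $w(\theta)$ be the prior density times the likelihood, for $\theta\in\mathbb R^d$ with $d\ge2$. The integrated likelihood is

$$Z=\int w(\theta)\,d\theta .$$

Huber and Schott (2011) approximate $Z$ by drawing from the posterior truncated to smaller and smaller sets. Their method, TPA, comes with a guarantee when the draws are exact. For inexact draws they suggest comparing two unrelated Markov chains, and they conclude that a guarantee calls for perfect simulation.

The difficulty is that errors accumulate. A sampler with total variation error $\eta$ can distort each step of TPA by order $\eta$, and there are typically at least order $d$ steps. More runs do not remove this bias. Importance sampling and Metropolis corrections do not directly remove it either, because the density of the sampler's output is unknown.

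The purpose of this work is to show that below a constant threshold, the errors of a sampler can be corrected to any desired accuracy. The sampler must handle Gaussian reweightings of the posterior as well as truncations to balls, and the posterior must satisfy a mild condition on its scales. The cost is then quasi-polynomial for a constant total variation error. It is polynomial when the error is one-sided, or when it decays as any fixed power of $d$.

The method never averages the draws to estimate a ratio of measures. It uses them only to choose the norm for the next truncation. An inaccurate sampler therefore affects the variance of the final estimate but not its mean, and the work lies in bounding that variance.

The next section lists the ingredients and states the main theorem. Section 3 shows how to tighten a truncation once a good norm is known, and Section 4 obtains such a norm from an inexact sampler. Section 5 builds the estimate. Section 6 gives an example where a fixed center fails. A comparison to earlier methods follows, and the last section describes the limits of the result.

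## 2. USING INEXACT SAMPLERS FOR BAYESIAN PROBLEMS

Write $B(c,\rho)$ for the closed Euclidean ball. Fix $\epsilon,\delta\in(0,1)$. The method has four ingredients, whose terms are defined below.

(a) An integrable function $w\ge0$ that can be evaluated at any point.

(b) Known radii $R\ge 2r>0$. The posterior probability outside $B(0,R)$ is at most $\epsilon/4$. The function $w$ is positive on $B(0,2R)$, and varies by at most a factor of 2 on each ball of radius at most $r$ inside $B(0,2R)$.

(c) A sampler that, given a *window* $\phi$, uses fresh randomness to return a draw from some distribution $S_\phi$. The density of $S_\phi$ is not available.

(d) Known numbers $K\ge1$ and $\eta\in[0,10^{-3}]$ such that $S_\phi$ *$(K,\eta)$-covers* the truncated posterior $\pi_\phi$ for every window $\phi$.

If $\ln w$ is $L$-Lipschitz on $B(0,2R)$, then $r=\min\{1/(3L),R/2\}$ works in (b). No assumption is made about the number of modes, or about the mixing of any Markov chain.

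### 2.1. *Windows*

A window is a function

$$\phi(\theta)=\Psi(\theta)\,\mathbf 1(\theta\in B(c,\rho)),$$

where $B(c,\rho)\subseteq B(0,2R)$ and $\ln\Psi$ is a concave polynomial of degree at most two. Set

$$Z(\phi)=\int\phi\,w\,d\theta,\qquad \pi_\phi(d\theta)=\phi(\theta)w(\theta)\,d\theta/Z(\phi).$$

When $\Psi=1$ this is parameter truncation. In general $\pi_\phi$ is the posterior for the same likelihood under a modified prior. A Gaussian prior becomes a truncated Gaussian prior, and a log-concave posterior stays log-concave.

### 2.2. *How wrong the sampler can be*

Say that $S$ $(K,\eta)$-covers $\pi$ if $\pi=\sigma+\nu$ for nonnegative measures satisfying

$$\nu(\mathbb R^d)\le\eta,\qquad \sigma\ll S,\qquad \int (d\sigma/dS)^2\,dS\le K. \tag{1}$$

So the sampler may miss the part $\nu$ entirely, may reweight the part $\sigma$, and may produce points that have nothing to do with $\pi$. It can do these things differently for each window.

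The *cost* of an algorithm counts sampler calls, evaluations of $w$, elementary real operations, and normal and uniform variates. Let

$$k=1+\lfloor 12\ln d/\ln(1/\eta)\rfloor,$$

with $k=1$ when $\eta=0$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 1** *Given ingredients (a) through (d), there is an algorithm whose output $\hat Z$ satisfies*

$$\Pr\big((1+\epsilon)^{-1}\le \hat Z/Z\le1+\epsilon\big)\ge1-\delta,$$

*and whose expected cost is at most*

$$d^{Ck}\,(R/r)^{CK}\,\epsilon^{-2}\ln(2/\delta).$$

*Within the same cost it produces a draw whose distribution is within total variation distance $\epsilon$ of the posterior.*

The proof occupies Sections 3 through 5. The usual measures of sampler error are special cases of (1).

**Corollary 1.1** *Suppose (a) through (c) hold with $R/r$ bounded by a polynomial in $d$. Let $H,\gamma,\alpha>0$ be known constants.*

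*(i) If every window has $d_{\rm TV}(S_\phi,\pi_\phi)\le10^{-3}$, or every window has $\mathrm{KL}(\pi_\phi\|S_\phi)\le H$, the cost is $d^{O(\ln d)}\epsilon^{-2}\ln(2/\delta)$.*

*(ii) If every window has $d_{\rm TV}(S_\phi,\pi_\phi)\le\min\{d^{-\gamma},10^{-3}\}$, or every window has $\chi^2(\pi_\phi\|S_\phi)\le H$, or every window has $S_\phi\ge\alpha\pi_\phi$, the cost is $d^{O(1)}\epsilon^{-2}\ln(2/\delta)$.*

*Proof.* For total variation take $\sigma=\min\{\pi,S\}$ and $K=1$. For the last two cases of (ii) take $\nu=0$, with $K=1+H$ and $K=1/\alpha$ respectively.

For the Kullback–Leibler case let $f=d\pi/dS$. Since $f\ln f\ge-1$, we have $\int(\ln f)_+\,d\pi\le H+1$. With $K=e^{1000(H+1)}$, Markov's inequality gives $\pi(f>K)\le10^{-3}$. Take $\sigma$ to be $\pi$ restricted to $\{f\le K\}$. □

Condition (1) also gives a new use for two unrelated samplers. Suppose that for each window at least one of them $(K,\eta)$-covers $\pi_\phi$. Their equal mixture then $(2K,\eta)$-covers it. Theorem 1 applies without any need to learn which sampler failed where.

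## 3. TIGHTENING A WINDOW

For a window with ball $B(c,\rho)$, write

$$v=v(\theta)=(\theta-c)/\rho,\qquad m(\phi)=\int v\,d\pi_\phi .$$

A *rule* is a randomized procedure that takes a window and returns a symmetric matrix $\Sigma$ with

$$\operatorname{tr}\Sigma\le1,\qquad \Sigma\succeq I/(3d). \tag{2}$$

The rule has *quality* $\lambda\ge1$ if, for every window,

$$\mathrm E\big[m(\phi)^{\mathsf T}\Sigma^{-1}m(\phi)\big]\le\lambda. \tag{3}$$

Smaller is better. The rule that always returns $I/d$ has quality $d$.

Algorithm 3.1 multiplies the window by the likelihood of many noisy artificial observations of $v$. The noise covariance is proportional to $\Sigma$. The trace bound in (2) makes the observations informative, and (3) limits how much they change $Z(\phi)$.

**Algorithm 3.1** Tighten$(\phi,T,\mathcal R)$

**Input:** Window $\phi$, duration $T>0$, rule $\mathcal R$
**Output:** Function $\Lambda$ of $\theta$, vector $y$, matrix $M$

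```
n ← ⌈81 d² T⌉,  h ← T/n,  Λ ← 1
for i from 1 to n do
    Σ_i ← 𝓡(φΛ),  ξ_i ← N(0, hΣ_i)
    Λ ← Λ · exp( ξ_iᵀ Σ_i⁻¹ v − (h/2) vᵀ Σ_i⁻¹ v )
end for
y ← ξ_1 + ... + ξ_n,  M ← (Σ_1 + ... + Σ_n)/n
```

Note that $\phi\Lambda$ is always a window. Say that a run is *planted at $\theta$* if each $\xi_i$ is instead drawn from $\mathrm N(hv(\theta),h\Sigma_i)$, with the workings of $\mathcal R$ left unchanged. Write $\mathrm E_\theta$ for expectation in a planted run.

**Theorem 2** *For any rule, the law of a run planted at $\theta$ has density $\Lambda(\theta)$ with respect to the law of an ordinary run, and*

$$\mathrm E_\theta[y]=Tv(\theta),\qquad \mathrm E_\theta|y-Tv(\theta)|^2\le T,\qquad \mathrm E[yy^{\mathsf T}]=T\,\mathrm E[M]. \tag{4}$$

*If the rule has quality $\lambda$, then also*

$$\mathrm E[Z(\phi\Lambda)^3]\le e^{4\lambda T}Z(\phi)^3. \tag{5}$$

*Proof.* Given the past, $\Sigma_i$ has the same distribution in both kinds of run. The $i$th factor of $\Lambda(\theta)$ is the density of $\mathrm N(hv,h\Sigma_i)$ with respect to $\mathrm N(0,h\Sigma_i)$, evaluated at $\xi_i$. This proves the first claim.

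The $\xi_i$ in an ordinary run, and the $\xi_i-hv$ in a planted run, are martingale differences with conditional covariance $h\Sigma_i$. Together with $\operatorname{tr}\Sigma_i\le1$, this gives (4).

For (5), consider one step, which multiplies the current window $\psi$ by a factor $\ell$. Let $\theta_1,\theta_2,\theta_3$ be independent draws from $\pi_\psi$, and put $v_j=v(\theta_j)$. Then $(Z(\psi\ell)/Z(\psi))^3$ is the mean of $\ell(\theta_1)\ell(\theta_2)\ell(\theta_3)$. Integrating out $\xi$ gives

$$\mathrm E\left[\frac{Z(\psi\ell)^3}{Z(\psi)^3}\,\Big|\,\psi,\Sigma\right]=\mathrm E[e^{U}\mid\psi,\Sigma],\qquad U=h\sum_{j<l}v_j^{\mathsf T}\Sigma^{-1}v_l .$$

By (2), $|U|\le9dh$. Since $h\le1/(81d^2)$, it follows that $|U|\le1$ and $U^2\le h$, so $e^U\le1+U+h$. Also $\mathrm E[U\mid\psi,\Sigma]=3h\,m(\psi)^{\mathsf T}\Sigma^{-1}m(\psi)$. Averaging over $\Sigma$ bounds the conditional third moment by $1+3h\lambda+h\le e^{4h\lambda}$. Applying this at each of the $n$ steps proves (5). □

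By (4), a constant duration $T$ locates the parameter to a fraction of the radius of the ball. By (5), the price is $e^{O(\lambda)}$. For the rule $I/d$ that price is exponential, so a rule of constant quality is needed.

## 4. CHOOSING THE NORM

Split $m(\phi)$ according to (1). The part coming from $\sigma$ is controlled by the second moment matrix of the sampler's draws. The part coming from $\nu$ is harder, because it can point in a direction about which those draws reveal nothing.

The way to find this direction is to look ahead. Run Algorithm 3.1 with the rule already in hand, for a time short enough that (5) is useful, and average the matrices met along the way. The resulting matrix controls the mean of every small part of $\pi_\phi$, including the missing part.

**Algorithm 4.1** Improve$(\phi,\mathcal R,\lambda)$

**Input:** Window $\phi$, rule $\mathcal R$, bound $\lambda\ge1$ on its quality
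**Output:** Matrix $\Sigma$

```
N ← 12 d³
for j from 1 to N do
    M_j ← the matrix returned by Tighten(φ, 1/(2λ), 𝓡)
    X_j ← a draw from S_φ
    V_j ← v(X_j) if |v(X_j)| ≤ 1, otherwise 0
end for
Σ ← (1/3) [ I/d + (1/N) sum_j ( M_j + V_j V_jᵀ ) ]
```

The output satisfies (2) whatever the sampler does, so this procedure is again a rule.

**Theorem 3** *Under (c) and (d), if $\mathcal R$ has quality $\lambda$, then Algorithm 4.1 has quality $4K+17\sqrt\eta\,\lambda$.*

*Proof.* Fix $\phi$ and write $\pi_\phi=\sigma+\nu$ as in (1). Let $m_\sigma=\int v\,d\sigma$ and $m_\nu=\int v\,d\nu$, so that $m=m(\phi)=m_\sigma+m_\nu$. Put $P=\mathrm E[M_1]$ and $Q=\mathrm E[V_1V_1^{\mathsf T}]$, and let $u\in\mathbb R^d$.

The measure $\sigma$ is carried by $\{|v|\le1\}$. So Cauchy–Schwarz and (1) give

$$(u\cdot m_\sigma)^2\le K\,u^{\mathsf T}Qu. \tag{6}$$

Now consider one ordinary run of Algorithm 3.1 with $T=1/(2\lambda)$, and set $D=\int\Lambda\,d\nu$. By Theorem 2, $\mathrm E[\Lambda(\theta)]=1$, so $\mathrm E[D]\le\eta$. Since $\nu\le\pi_\phi$, we have $0\le D\le Z(\phi\Lambda)/Z(\phi)$, so (5) gives $\mathrm E[D^3]\le e^2$. Hence

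$$\mathrm E[D^2]\le\big(\mathrm E[D]\,\mathrm E[D^3]\big)^{1/2}\le e\sqrt\eta .$$

Theorem 2 also gives

$$\mathrm E[Dy]=\int\mathrm E_\theta[y]\,\nu(d\theta)=Tm_\nu,\qquad \mathrm E[(u\cdot y)^2]=T\,u^{\mathsf T}Pu.$$

Another application of Cauchy–Schwarz yields

$$(u\cdot m_\nu)^2\le \frac{\mathrm E[D^2]}{T}\,u^{\mathsf T}Pu\le2e\sqrt\eta\,\lambda\,u^{\mathsf T}Pu. \tag{7}$$

Adding the square roots of (6) and (7) and using Cauchy–Schwarz once more,

$$(u\cdot m)^2\le(K+2e\sqrt\eta\,\lambda)\;u^{\mathsf T}(P+Q)u. \tag{8}$$

The matrices $M_j+V_jV_j^{\mathsf T}$ are independent with mean $P+Q$. Each is positive semidefinite with trace at most 2, and so has Frobenius norm at most 2. By Chebyshev's inequality, their average is within $1/d$ of $P+Q$ in Frobenius norm, except with probability at most $4d^2/N=1/(3d)$.

When the average is this close, $3\Sigma\succeq P+Q$. Taking $u=\Sigma^{-1}m$ in (8) then gives

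$$m^{\mathsf T}\Sigma^{-1}m\le3K+6e\sqrt\eta\,\lambda .$$

Otherwise $m^{\mathsf T}\Sigma^{-1}m\le3d$ by (2). The expectation is therefore at most $3K+6e\sqrt\eta\,\lambda+1$, which is at most $4K+17\sqrt\eta\,\lambda$. □

For small $\eta$ this improvement is a contraction, and that is the source of the threshold in (d).

**Corollary 3.1** *Under (c) and (d), there is a rule of quality $10K$ whose cost per call is at most $d^{Ck}$.*

*Proof.* Start with the rule $I/d$ and $\lambda_0=d$. Apply Theorem 3 a total of $k$ times, obtaining qualities $\lambda_{i+1}=4K+\tau\lambda_i$ with $\tau=17\sqrt\eta$. For $\eta\le10^{-3}$ we have both $\tau\le0.54$ and $\tau\le\eta^{1/12}$. The second bound gives $\tau^kd\le1$, so

$$\lambda_k\le4K/0.46+1\le10K.$$

Each call to one of these rules makes at most $12d^3\cdot41d^2$ calls to the previous rule, and does a polynomial amount of other work. □

## 5. FROM THE SHELL TO THE CENTER

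The shell is $B(0,2R)$. The center is a random ball of radius at most $r$, reached by halving the radius $J=\lceil\log_2(2R/r)\rceil$ times. Let $\Pi$ denote projection onto $B(0,1/2)$.

**Algorithm 5.1** Descend$(\mathcal R)$

**Input:** Rule $\mathcal R$
**Output:** Window $\phi^*$

```
c ← 0,  ρ ← 2R,  Ψ ← 1
for j from 1 to J do
    (Λ, y) ← Tighten(Ψ · 1_{B(c,ρ)}, 32, 𝓡)
    Ψ ← ΨΛ,  c ← c + ρ Π(y/32),  ρ ← ρ/2
end for
φ* ← Ψ · 1_{B(c,ρ)}
```

The projection makes the balls nested, so shrinking the ball never increases $Z(\phi)$. With the rule of Corollary 3.1, inequality (5) therefore gives

$$\mathrm E[Z(\phi^*)^3]\le e^{1280KJ}Z^3. \tag{9}$$

Say that a descent is planted at $\theta$ if its $J$ runs of Algorithm 3.1 are planted at $\theta$. Let $s(\theta)$ be the probability that the final ball of such a descent contains $\theta$.

**Lemma 1** *For any rule, $\mathrm E[\phi^*(\theta)]=s(\theta)$. If $|\theta|\le R$, then $s(\theta)\ge2^{-J}$.*

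*Proof.* By Theorem 2, the planted descent has density $\Psi(\theta)$ with respect to the ordinary one. This is the first claim.

For the second, suppose $|v(\theta)|\le1/2$ at the start of a round, as is true initially. By (4) and Markov's inequality, $|y/32-v(\theta)|\le1/4$ with conditional probability at least $1/2$. Projection cannot increase this distance. So on this event $\theta$ is within $\rho/4$ of the new center, and $|v(\theta)|\le1/2$ holds for the new ball. □

### 5.1. *Integrating over the center*

On the final ball $w$ is nearly constant, so it remains to deal with the explicit function $\phi^*$. This can be done by placing a Gaussian above it.

In the coordinate $v$ of the final ball, write $\ln\Psi=a_0+b\cdot v-v^{\mathsf T}Av/2$ with $A\succeq0$. Let $\Gamma=\lceil d+|b|\rceil$. For $j=1,\dots,\Gamma$ set

$$\Psi_j=\Psi\,e^{j(1-|v|^2)/2},\qquad I_j=\int\Psi_j\,d\theta .$$

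Then $\Psi_j\ge\phi^*$, the integral $I_j$ has a closed form, and $\Psi_j/I_j$ is a normal density.

**Lemma 2** *We have $\min_jI_j\le10\sqrt\Gamma\int\phi^*\,d\theta$. Also $\mathrm E[\Gamma^2]^{1/2}\le CJd^2$.*

*Proof.* Work in the coordinate $v$, and let $F(t)=\int_{|v|\le t}\Psi\,dv$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $F$ is log-concave. Let $\kappa=F'(1)/F(1)>0$. Differentiating $F(t)=t^d\int_{|v|\le1}\Psi(tv)\,dv$ shows that $\kappa\le d+|b|$.

Take $j=\lceil\kappa\rceil\le\Gamma$. For $t>0$,

$$F(t)\le F(1)e^{\kappa(t-1)}\le eF(1)e^{j(t-1)}.$$

Hence

$$\int\Psi_j\,dv=\int_0^\infty F(t)\,jt\,e^{j(1-t^2)/2}\,dt\le eF(1)\int_0^\infty jt\,e^{-j(t-1)^2/2}\,dt\le e\big(1+\sqrt{2\pi j}\big)F(1).$$

This is at most $10\sqrt j\,F(1)$, which proves the first claim.

The vector $b$ is a sum of $2592d^2J$ terms, one for each factor of $\Psi$. Since the balls are nested, each term is a number in $[0,1]$ times $\Sigma^{-1}\xi-h\Sigma^{-1}v$ for some $|v|\le1$. Here $\mathrm E|\Sigma^{-1}\xi|^2\le3d^2h\le1$ and $|h\Sigma^{-1}v|\le1$. The triangle inequality in $L^2$ gives the second claim. □

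### 5.2. *A weighted draw*

Run Algorithm 5.1, choose the $j$ that minimizes $I_j$, and draw $X$ from $\Psi_j/I_j$. If $|X|>R$, set $W=0$. Otherwise run independent descents planted at $X$ until one ends in a ball containing $X$. Let $G$ be the number of these descents, and set

$$W=G\,Y,\qquad Y=\frac{I_j\,\phi^*(X)\,w(X)}{\Psi_j(X)}\,\mathbf 1(|X|\le R).$$

The geometric variable $G$ compensates for the mass lost when the balls shrink.

**Theorem 4** *For any rule and any bounded measurable $f$,*

$$\mathrm E[Wf(X)]=\int_{B(0,R)}f\,w\,d\theta. \tag{10}$$

*Under (a) through (d), with the rule of Corollary 3.1, $\mathrm E[W^2]\le d\,(R/r)^{CK}Z^2$, and the expected cost of generating $(X,W)$ is at most $d^{Ck}(R/r)^C$.*

*Proof.* Given the first descent and $X$ with $|X|\le R$, the variable $G$ has mean $1/s(X)$. Thus

$$\mathrm E[Wf(X)\mid\phi^*]=\int_{B(0,R)}\frac{\phi^*}{s}\,f\,w\,d\theta,$$

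and (10) follows from Lemma 1.

By Lemma 2, the inequality $\phi^*\le\Psi_j$, and the factor of 2 in (b),

$$Y\le10\sqrt\Gamma\,\Big(\int\phi^*\,d\theta\Big)\sup_{\phi^*>0}w\le20\sqrt\Gamma\,Z(\phi^*).$$

Also $\mathrm E[Y\mid\phi^*]\le Z(\phi^*)$, and the conditional second moment of $G$ is at most $2/s(X)^2\le2\cdot4^J$. Hölder's inequality now gives

$$\mathrm E[W^2]\le40\cdot4^J\,\mathrm E\big[\sqrt\Gamma\,Z(\phi^*)^2\big]\le40\cdot4^J\,\mathrm E[\Gamma^{3/2}]^{1/3}\,\mathrm E[Z(\phi^*)^3]^{2/3}.$$

The second moment bound follows from Lemma 2, (9), and $J\le3\log_2(R/r)$.

The expected number of descents is at most $1+2^J$, and each makes $2592d^2J$ calls to the rule. Finding $j$ takes $\Gamma$ Gaussian integrals. Corollary 3.1 and Lemma 2 give the cost bound. □

*Proof of Theorem 1.* Let $Z_R=\int_{B(0,R)}w\,d\theta$, so $(1-\epsilon/4)Z\le Z_R\le Z$. Theorem 4 supplies a known number $\Delta=2d(R/r)^{CK}$ with $\mathrm E[W^2]\le\Delta Z_R^2$. Generate $n=\lceil64\Delta\epsilon^{-2}\rceil$ independent pairs $(X_i,W_i)$, and let $\bar W$ be the mean weight.

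By Chebyshev's inequality, $|\bar W/Z_R-1|\le\epsilon/4$ with probability at least $3/4$. On this event $\bar W/Z$ lies between $1-\epsilon/2\ge(1+\epsilon)^{-1}$ and $1+\epsilon$. The median of $O(\ln(2/\delta))$ independent values of $\bar W$ is the required $\hat Z$.

For the draw, return $X_i$ with probability proportional to $W_i$, or any point if all the weights vanish. For a measurable set $E$, the conditional probability that the output lies in $E$ differs from $(nZ_R)^{-1}\sum_iW_i\mathbf 1(X_i\in E)$ by at most $|\bar W/Z_R-1|$. This last quantity has mean at most $\epsilon/8$. By (10), the output is therefore within $\epsilon/8$ of the posterior conditioned on $B(0,R)$, which in turn is within $\epsilon/4$ of the posterior. □

## 6. EXAMPLE: A FIXED CENTER FAILS

Theorem 1 asks the sampler to handle more distributions than parameter truncation does. This section shows that the balls about a fixed center are not enough, even when the errors are one-sided and $w$ can be evaluated anywhere.

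**Theorem 5** *Let $d$ be sufficiently large and $1/d\le\eta\le1/2$. Consider any algorithm that makes at most $2^{d/3}$ evaluations and sampler calls, and uses only the windows $\phi=\mathbf 1_{B(0,t)}$. There are*

- *a function $w$ satisfying (a) and (b) with $R=3$, $r=1/(3d^3)$ and any $\epsilon\ge2^{2-d}$, and*
- *a sampler with $S_\phi\ge(1-\eta)\pi_\phi$ for all these windows,*

*such that $|\ln\hat Z-\ln Z|\ge\eta d/25$ with probability at least $1/3$.*

*Proof.* Let $a=1/(4d)$, and define a bump $\psi(\theta)=\exp(d^3(a-|\theta|)_+)-1$. For large $d$, its integral exceeds the volume of $B(0,6)$. Take

$$w(\theta)=\mathbf 1(|\theta|\le6)+\sum_z\psi(\theta-z),$$

where the centers $z$ are placed independently and uniformly on spheres of radius $1+j/d$, for $j=0,\dots,d$. In the first model, sphere $j$ has $2^{d+j}$ centers. In the second it has $g_j2^{d+j}$ centers, where

$$g_j=2^{-d}\lfloor2^d(1+\eta/10)^j\rfloor .$$

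For large $d$ there are at most $5^d$ centers. Each falls in a given ball of radius $2a$ with probability at most $(C/d)^{d-1}$. So the bumps are disjoint with probability $1-o(1)$. In that case $\ln w$ is $d^3$-Lipschitz on $B(0,6)$. The constant term carries at most a fraction $2^{-d}$ of the mass, so (b) holds.

The posterior truncated to $B(0,t)$ is a mixture with one component for each sphere, where the constant term is included in component 0. Let $p_j$ be the mixture weights in the first model. In the second they are $p_jg_j/\bar g$, with $\bar g=\sum_jp_jg_j$.

Let $l$ be the largest index with $p_l>0$. The bumps on all earlier spheres lie wholly inside the ball, so $p_j\le4\cdot2^{-(l-j)}$ for $j<l$. Hence $\sum_jp_j(l-j)\le8$. For $j\le l$ we have $g_j/g_l\ge1-2^{-d}-(l-j)\eta/10$, and therefore

$$\bar g/g_l\ge1-2^{-d}-0.8\eta\ge1-\eta. \tag{11}$$

In both models, let the sampler choose component $j$ with probability $p_j$ and then draw exactly from that component. It is exact in the first model. In the second, (11) and the monotonicity of $g_j$ give $S_\phi\ge(1-\eta)\pi_\phi$.

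The two integrated likelihoods $Z_1,Z_2$ do not depend on the positions of the centers. Taking $t=6$ in (11) shows that for large $d$,

$$\ln(Z_2/Z_1)\ge\ln\big((1-\eta)g_d\big)\ge\eta d/12 .$$

Now consider a reference experiment. Every draw from a bump uses a fresh uniform center, and evaluations are answered using only the bumps drawn so far. This experiment is the same for both models.

It can be coupled with either model until some bump is drawn twice, or an evaluation point lies in a bump not yet drawn. The first event has probability at most $2^{2d/3}/2^d$. In the reference experiment each evaluation point is independent of the undrawn centers, so the second has probability at most $2^{d/3}5^d(C/d)^{d-1}$. Both are $o(1)$.

In the reference experiment, the output misses one of $\ln Z_1,\ln Z_2$ by at least $\eta d/24$ with probability at least $1/2$. In the corresponding model it does so with probability at least $1/2-o(1)$. Some placement with disjoint bumps then gives probability at least $1/3$. □

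## 7. COMPARISON TO EARLIER METHODS

- The annealing algorithms of Štefankovič et al. (2009) and Harris and Kolmogorov (2020) treat inexact draws by coupling them with exact ones. That argument needs a total variation error smaller than the reciprocal of the number of draws. See Guo et al. (2026) for the optimal number of exact draws, and Guo, Tao and Chen (2025) for analyses with Langevin and reverse diffusion samplers. Annealing uses a smaller family of distributions than Theorem 1 does.

- The closest earlier result in spirit is due to Sinclair and Jerrum (1989). For self-reducible problems, they turn approximation within a polynomial factor into approximation within $1+\epsilon$. Obtaining the initial approximation from the product estimator of Jerrum et al. (1986) requires a sampler error roughly inverse to the number of levels. The threshold in Theorem 1 does not depend on dimension.

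- Chatterjee and Diaconis (2018) and Block and Shetty (2026) estimate normalizing constants from a proposal at bounded divergence from the target. They need the density ratio up to a constant, which is unavailable here.

- Random parity constraints reduce counting to very weak oracles (Stockmeyer, 1983). Such constraints destroy convexity, whereas windows are log-concave. The isotropic Gaussian case of ingredient (c), without the ball, is the restricted Gaussian oracle of Lee et al. (2021).

- Algorithm 3.1 is a discrete form of the stochastic localization of Eldan (2013), which uses the inverse of the true covariance as its norm. Its reading as a sequence of noisy observations is developed by El Alaoui and Montanari (2022). Bounding the mean of a small subpopulation through moments is the idea of resilience in Steinhardt et al. (2018). Unbiased weights along a path of distributions follow Neal (2001), and the geometric estimate of a reciprocal is standard.

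To my knowledge, the new elements are the recursion of Section 4, which recovers a good norm from a sampler that may hide mass, and the dimension-free threshold that follows from it.

## 8. LIMITS OF THE METHOD

The exponents in Theorem 1 are large. The theorem establishes what can be guaranteed, and the algorithm is not offered as a practical replacement for TPA. The constant $10^{-3}$ has not been optimized.

Condition (d) is assumed rather than checked. If it fails, the second moment bound may fail too, but the unbiasedness in (10) still holds.

For constant total variation error, the cost proved here is quasi-polynomial. Whether polynomial cost is possible in that case remains open.
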